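# A Short Derivation of A Posteriori Error Bounds for Reduced Order Solutions of Linear-Quadratic Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic optimal control problems for coercive parabolic equations with zero initial state, discretized by the backward Euler method and reduced by Galerkin projection. We give a short proof of the a posteriori bounds of Kärcher and Grepl for the optimal control and the optimal cost. All bounds follow from one exact expansion of the cost and one energy identity, without a high-dimensional adjoint problem. The constants are at least as good as the original ones, with one necessary exception: when a terminal cost is present, the componentwise bound for box constraints is false as printed. We prove it with the best possible coefficient of the terminal term. We also correct a misprint in the constrained cost bound.

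## Introduction

A reduced order model makes it cheap to solve a PDE-constrained optimal control problem for many parameter values. Its answer must then be certified without returning to the underlying high-dimensional, or "truth", discretization. For parabolic problems, Kärcher and Grepl [7] gave residual-based certificates for the optimal control (their Propositions 2.5 and 2.7) and for the optimal cost (their Propositions 2.10 and 2.11).

In this paper we derive these four results, in the setting of [7], from two short lemmata. The first expands the truth cost exactly about the reduced solution. The second applies the energy identity of the backward Euler method. We obtain the following.

- The control bound [7, Prop. 2.5] and the two-sided cost bound [7, Prop. 2.10] hold as stated. They remain valid under arbitrary closed convex control constraints.
- The componentwise control bound [7, Prop. 2.7] for box constraints holds as stated if the terminal weight $\sigma_2$ vanishes, as it does in the experiments of [7]. For $\sigma_2>0$ it is false in general. It becomes true when one coefficient $\sigma_2^2/2$ is replaced by $\sigma_2^2$, and no smaller coefficient suffices.
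- The constrained cost bound [7, Prop. 2.11] holds once a star missing from its formula (2.43) is restored, as the proof in [7] intends. Its non-quadratic term can be dropped.

All references to [7] are to the version dated October 1, 2013. We have not compared it with the journal version.

The proof in [7] starts from the perturbation theorem of Tröltzsch and Volkwein [13]. It bounds four state and adjoint errors in succession, and then applies the error representation of Becker, Kapp, and Rannacher [2]. Later work avoids the perturbation theorem by subtracting the truth and reduced optimality systems; see [8] for elliptic problems and [1, 3, 9] for evolution problems. The shortest argument we know is that of Kartmann, Manucci, Unger, and Volkwein [10, Thms. 2.4 and 2.5], who treat switched systems with output penalties. They bound the control error by adding two variational inequalities and inserting an intermediate truth adjoint. A separate argument bounds the cost from both sides. Their estimates contain a forward and a backward truth solution, so two further error estimates are needed to make them cheap to evaluate. These theorems give no componentwise bound.

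Here, a single identity replaces the separate arguments for control and cost. No truth adjoint is introduced, so there is no backward stability estimate and no adjoint error to bound. The componentwise bound needs neither a perturbed problem nor a distinction between active and inactive constraints.

Several ingredients are known. The energy estimates are those of [5, 6]. Expanding a quadratic cost with the adjoint residual at a fixed control is standard in trust-region reduced basis methods [11, 12]; we also let the control vary. Bounding the optimal cost from above by feasibility and from below by convexity is the argument of [10, Thm. 2.5], and earlier two-sided bounds appear in [4, 14]. The use of signs at active constraints comes from [7, 13].

Section 1 states the truth and reduced problems. Section 2 proves the bounds. Section 3 shows that the two corrections are necessary, and Section 4 concludes.

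## 1. Optimal Control Problem

### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $D\subset\Omega$ a measurable set. Let $Y\subset H^1(\Omega)$ be a finite-dimensional space with inner product $(\cdot,\cdot)_Y$ and dual $Y'$. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$. The parameter $\mu$ is arbitrary but fixed, and we omit it from the notation.

Let $a$ be a bilinear form on $Y$, not necessarily symmetric, with
$$a(v,v)\ge\alpha\|v\|_Y^2\qquad\forall v\in Y$$
for a known $\alpha>0$, called $\alpha_{\rm LB}(\mu)$ in [7]. The controls act through functionals $b_i=(\tilde b_i,\cdot)_0\in Y'$, where $\tilde b_i\in L^2(\Omega)$ and $1\le i\le m$.

We take $K$ time steps of length $\tau>0$. The control space $\mathcal U=(\mathbb R^m)^K$ has the inner product $(u,h)_{\mathcal U}=\tau\sum_{i,k}u_i^kh_i^k$. For $v,\phi\in Y^K$, with the convention $v^0=0$, we set $(\mathcal B^\top v)_i^k=b_i(v^k)$ and
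$$
\begin{aligned}
A(v,\phi)&=\sum_{k=1}^K\Big[(v^k-v^{k-1},\phi^k)_0+\tau\,a(v^k,\phi^k)\Big],\\
d(v,\phi)&=\sigma_1\tau\sum_{k=1}^K(v^k,\phi^k)_{L^2(D)}+\sigma_2(v^K,\phi^K)_{L^2(D)},
\end{aligned}
$$
where $\sigma_1,\sigma_2\ge0$. Let $\|v\|_a^2=\tau\sum_k a(v^k,v^k)$. Summing the identity $2(f-g,f)_0=\|f\|_0^2-\|g\|_0^2+\|f-g\|_0^2$ over the time steps gives the *energy identity*
$$
2A(v,v)=2\|v\|_a^2+\|v^K\|_0^2+\sum_{k=1}^K\|v^k-v^{k-1}\|_0^2. \tag{1.1}
$$
In particular, $A$ is coercive.

### 1.2. Truth Approximation

For $u\in\mathcal U$, the backward Euler solution $Su\in Y^K$ with zero initial state is defined by
$$A(Su,v)=(u,\mathcal B^\top v)_{\mathcal U}\qquad\forall v\in Y^K.$$
Given $y_d\in Y^K$, $u_d\in\mathcal U$, and $\lambda>0$, let
$$J(y,u)=\tfrac12d(y-y_d,y-y_d)+\tfrac\lambda2\|u-u_d\|_{\mathcal U}^2 .$$
The truth problem is
$$\min_{u\in\mathcal U_{\rm ad}}\ j(u),\qquad j(u)=J(Su,u), \tag{P}$$
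where $\mathcal U_{\rm ad}\subset\mathcal U$ is nonempty, closed, and convex. Since $j$ is strongly convex, it has a unique minimizer $u^*$ on this set. We put $J^*=j(u^*)$. The two cases considered in [7] are $\mathcal U_{\rm ad}=\mathcal U$ and the box $\{u:u_a\le u\le u_b\}$.

### 1.3. Reduced Basis Approximation

The reduced problem is obtained by replacing $Y$ in the state equation with a subspace $Y_N\subset Y$. Its optimal state, adjoint, and control $(y_N,p_N,u_N)\in Y_N^K\times Y_N^K\times\mathcal U_{\rm ad}$ satisfy the usual first-order system
$$
\begin{aligned}
A(y_N,v)&=(u_N,\mathcal B^\top v)_{\mathcal U}&&\forall v\in Y_N^K,\\
A(v,p_N)&=d(y_d-y_N,v)&&\forall v\in Y_N^K,\\
(\xi_N,\psi-u_N)_{\mathcal U}&\ge0&&\forall\psi\in\mathcal U_{\rm ad}.
\end{aligned}\tag{1.2}
$$
Here $\xi_N=\lambda(u_N-u_d)-\mathcal B^\top p_N$ is the gradient of the reduced cost at $u_N$. We put $J_N=J(y_N,u_N)$.

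## 2. A Posteriori Error Estimation

We begin with the residuals and the two lemmata. The control is treated in Section 2.1 and the cost in Section 2.2.

**Definition 2.1.** For $v\in Y^K$, the state and adjoint residuals are
$$r^y(v)=(u_N,\mathcal B^\top v)_{\mathcal U}-A(y_N,v),\qquad r^p(v)=d(y_d-y_N,v)-A(v,p_N).$$
Their components $r^{y,k},r^{p,k}\in Y'$ are defined by $r^y(v)=\tau\sum_kr^{y,k}(v^k)$ and $r^p(v)=\tau\sum_kr^{p,k}(v^k)$. We set
$$R_y^2=\frac\tau\alpha\sum_{l=1}^K\|r^{y,l}\|_{Y'}^2,\qquad R_{p,k}^2=\frac\tau\alpha\sum_{l=k}^K\|r^{p,l}\|_{Y'}^2,\qquad R_p=R_{p,1},$$
and, with $C_D=\sup_{v\in Y\setminus\{0\}}\|v\|_{L^2(D)}/\|v\|_Y$,
$$\beta^2=\frac1\alpha\sum_{i=1}^m\|b_i\|_{Y'}^2,\qquad s=\frac{\sigma_1C_D^2}{\alpha},\qquad \eta_k=R_{p,k}+sR_y,\qquad \kappa=s+\frac{\sigma_2}2 .$$

The components are exactly the residuals of [7, Def. 2.2], where $R_y$ and $R_{p,k}$ appear as $\Delta_N^{y,K}$ and $\Delta_N^{p,k}$. Coercivity and the Cauchy–Schwarz inequality give
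$$
\begin{gathered}
|r^y(v)|\le R_y\|v\|_a,\qquad |r^p(v)|\le R_{p,k}\|v\|_a\ \text{ if } v^l=0\text{ for all }l<k,\\
\|\mathcal B^\top v\|_{\mathcal U}\le\beta\|v\|_a,\qquad |d(\phi,v)|\le s\|\phi\|_a\|v\|_a+\sigma_2\|\phi^K\|_0\|v^K\|_0 .
\end{gathered}\tag{2.1}
$$
Throughout, we write
$$e=u^*-u_N,\qquad w=Su_N-y_N,\qquad \ell(v)=r^p(v)-d(w,v).$$
By definition, $A(w,\cdot)=r^y$. By (1.2), $r^y(p_N)=0$ and $(\xi_N,e)_{\mathcal U}\ge0$.

**Lemma 2.2.** *For every $h\in\mathcal U$, with $v=w+Sh$,*
$$j(u_N+h)-J_N=(\xi_N,h)_{\mathcal U}-r^p(v)+\tfrac12d(v,v)+\tfrac\lambda2\|h\|_{\mathcal U}^2. \tag{2.2}$$
*Consequently,*
$$\lambda\|e\|_{\mathcal U}^2+(\xi_N,e)_{\mathcal U}+d(Se,Se)\le\ell(Se). \tag{2.3}$$

*Proof.* The left-hand side of (2.2) is $J(y_N+v,u_N+h)-J(y_N,u_N)$. Expanding the squares gives the last two terms of (2.2), together with the linear part
$$d(y_N-y_d,v)+\lambda(u_N-u_d,h)_{\mathcal U}=-r^p(v)-A(v,p_N)+\lambda(u_N-u_d,h)_{\mathcal U}.$$
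Since $A(v,p_N)=r^y(p_N)+(h,\mathcal B^\top p_N)_{\mathcal U}=(h,\mathcal B^\top p_N)_{\mathcal U}$, this proves (2.2).

On $[0,1]$, the function $t\mapsto j(u_N+te)$ is minimal at $t=1$, so its derivative there is nonpositive. Computing this derivative from (2.2) gives (2.3). $\square$

**Lemma 2.3.** *The following estimates hold.*

(a) $\|w\|_a\le R_y$ *and* $\|w^K\|_0^2\le R_y^2/2$.

(b) *If $z=Sh$ with $h\in\mathcal U$, then* $\|z\|_a^2+\|z^K\|_0^2\le\beta^2\|h\|_{\mathcal U}^2$.

(c) *If $z=Sh$, where $h_i^k=1$ and all other entries of $h$ vanish, then $z^l=0$ for $l<k$ and* $2\|z\|_a^2+\|z^K\|_0^2\le\tau^2\|\tilde b_i\|_0^2$.

*Proof.* In each case we bound the left-hand side of (1.1).

(a) From $A(w,w)=r^y(w)\le R_y\|w\|_a$ we get $0\le\|w^K\|_0^2\le2\|w\|_a(R_y-\|w\|_a)\le R_y^2/2$. This gives both claims.

(b) Here $2A(z,z)\le2\beta\|h\|_{\mathcal U}\|z\|_a\le\beta^2\|h\|_{\mathcal U}^2+\|z\|_a^2$.

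(c) The Euler steps before step $k$ have zero data, so $z^l=0$ for $l<k$. The sum in (1.1) therefore contains $\|z^k\|_0^2$. This term cancels against the last term of $2A(z,z)=2\tau(\tilde b_i,z^k)_0\le\tau^2\|\tilde b_i\|_0^2+\|z^k\|_0^2$. $\square$

Inserting part (a) into (2.1) gives $d(w,w)\le\kappa R_y^2$ and
$$|\ell(v)|\le\eta_k\|v\|_a+\tfrac1{\sqrt2}\sigma_2R_y\|v^K\|_0\qquad\text{if }v^l=0\text{ for all }l<k. \tag{2.4}$$

### 2.1. Error Bound for the Optimal Control

Both control bounds come from estimating the right-hand side of (2.3). We do this first in norm and then entry by entry.

#### 2.1.1. General Admissible Sets

**Proposition 2.4.** *For every nonempty closed convex $\mathcal U_{\rm ad}$,*
$$\|u^*-u_N\|_{\mathcal U}\le\frac\beta\lambda\Big(\eta_1^2+\tfrac12\sigma_2^2R_y^2\Big)^{1/2}\le\Delta^u:=\frac\beta\lambda\Big(2R_p^2+\big(2s^2+\tfrac12\sigma_2^2\big)R_y^2\Big)^{1/2}.$$

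*Proof.* By (2.3), (2.4) with $k=1$, the Cauchy–Schwarz inequality in $\mathbb R^2$, and Lemma 2.3(b),
$$\lambda\|e\|_{\mathcal U}^2\le\ell(Se)\le\big(\eta_1^2+\tfrac12\sigma_2^2R_y^2\big)^{1/2}\beta\|e\|_{\mathcal U}.$$
The second inequality of the statement follows from $\eta_1^2\le2R_p^2+2s^2R_y^2$. $\square$

The quantity $\Delta^u$ is the bound of [7, Prop. 2.5], which is stated there for $\mathcal U_{\rm ad}=\mathcal U$.

#### 2.1.2. Box Constraints

Let $\mathcal U_{\rm ad}=\{u:u_a\le u\le u_b\}$. We first recall the bound of [7], leaving one coefficient $\theta$ free. Put
$$\Delta_i^k(\theta)=\frac{\|\tilde b_i\|_0}{\sqrt2}\Big(2R_{p,k}^2+(2s^2+\theta\sigma_2^2)R_y^2\Big)^{1/2}.$$
Let $I_1$ be the set of indices $(i,k)$ at which one of the following holds:

- $u_{N,i}^k=u_{a,i}^k$ and $\xi_{N,i}^k\ge\Delta_i^k(\theta)$;
- $u_{N,i}^k=u_{b,i}^k$ and $\xi_{N,i}^k\le-\Delta_i^k(\theta)$.

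Define $\zeta(\theta)\in\mathcal U$ to be zero on $I_1$ and $|\xi_{N,i}^k|+\Delta_i^k(\theta)$ elsewhere. Then [7, Prop. 2.7] asserts that $\|u^*-u_N\|_{\mathcal U}\le\|\zeta(\tfrac12)\|_{\mathcal U}/\lambda$. If $\sigma_2=0$, the value of $\theta$ is irrelevant.

**Proposition 2.5.** *Let $\mathcal U_{\rm ad}$ be a box, and let $\delta_i^k=\frac1{\sqrt2}\|\tilde b_i\|_0(\eta_k^2+\sigma_2^2R_y^2)^{1/2}$. With absolute values and positive parts taken entrywise,*
$$\|u^*-u_N\|_{\mathcal U}\le\frac1\lambda\big\|[\,\delta-|\xi_N|\,]_+\big\|_{\mathcal U}\le\frac1\lambda\|\zeta(1)\|_{\mathcal U}.$$

*Proof.* For the impulse response $z$ of Lemma 2.3(c), estimate (2.4) and the Cauchy–Schwarz inequality in $\mathbb R^2$ give $|\ell(z)|\le\tau\delta_i^k$. By linearity, $\ell(Se)\le(\delta,|e|)_{\mathcal U}$.

Replacing one entry of $u_N$ by the corresponding entry of $u^*$ gives an admissible control. Thus (1.2) yields $\xi_{N,i}^ke_i^k\ge0$ for all $i$ and $k$. Now (2.3) implies
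$$\lambda\|e\|_{\mathcal U}^2\le(\delta-|\xi_N|,|e|)_{\mathcal U}\le\big\|[\,\delta-|\xi_N|\,]_+\big\|_{\mathcal U}\|e\|_{\mathcal U}.$$

Finally, $\eta_k^2\le2R_{p,k}^2+2s^2R_y^2$ gives $\delta_i^k\le\Delta_i^k(1)$. Hence $[\,\delta-|\xi_N|\,]_+$ vanishes on $I_1$ and is at most $\zeta(1)$ elsewhere. $\square$

Inequality (2.3) also contains the perturbation theorem of [13], which is quoted without proof as Theorem 2.1 in [7]. We do not need that theorem, but we derive it in Appendix A.2.

### 2.2. Error Bound for the Cost Functional

The cost bound uses neither of the control bounds.

**Proposition 2.6.** *For every nonempty closed convex $\mathcal U_{\rm ad}$,*
$$-R_yR_p-\frac{\beta^2}{2\lambda}R_p^2\ \le\ J^*-J_N\ \le\ R_yR_p+\frac\kappa2R_y^2 .$$

*Proof.* Since $J^*\le j(u_N)$, identity (2.2) with $h=0$ gives
$$J^*-J_N\le-r^p(w)+\tfrac12d(w,w)\le R_pR_y+\tfrac\kappa2R_y^2 .$$
For the lower bound, take $h=e$ and discard the nonnegative terms $(\xi_N,e)_{\mathcal U}$ and $\frac12d(v,v)$. By (2.1) and Lemma 2.3(a), (b),
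$$J^*-J_N\ge\tfrac\lambda2\|e\|_{\mathcal U}^2-R_p\big(R_y+\beta\|e\|_{\mathcal U}\big)\ge-R_pR_y-\frac{\beta^2}{2\lambda}R_p^2 .\qquad\square$$

The cost bounds of [7] are built from a control bound $t\ge0$ through
$$
\begin{gathered}
\Delta^y(t)=\big(2R_y^2+2\beta^2t^2\big)^{1/2},\qquad
\Delta^p(t)=\Big(2R_p^2+\big(2s^2+\tfrac12\sigma_2^2\big)\Delta^y(t)^2\Big)^{1/2},\\
\Delta^J(t)=\tfrac12\big(R_y\Delta^p(t)+R_p\Delta^y(t)\big).
\end{gathered}
$$
In [7], the first two quantities are called $\Delta_N^{y,*,K}$ and $\Delta_N^{p,*,1}$. For us they are only numbers to compare with; see Appendix A.1 for the arithmetic.

**Corollary 2.7.** *For every nonempty closed convex $\mathcal U_{\rm ad}$,*
$$|J^*-J_N|\le\Delta^J(\Delta^u),\qquad\text{and}\qquad J^*-J_N\le\Delta^J(t)\quad\forall t\ge0 .$$

For $\mathcal U_{\rm ad}=\mathcal U$, the first inequality is [7, Prop. 2.10]. The second implies
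$$J^*-J_N\le\Delta^J(t)+\tfrac t2\|\xi_N\|_{\mathcal U},\qquad t=\|\zeta(\tfrac12)\|_{\mathcal U}/\lambda, \tag{2.5}$$
which is [7, Prop. 2.11]. Formula (2.43) of [7] reads $\Delta_N^{p,1}$ in its first product, whereas the proof given there produces $\Delta_N^{p,*,1}$, as in (2.5). Section 3.2 shows that the unstarred reading is false.

### 2.3. Computational Procedure

The bounds use only the data required in [7]. Assume, as is done there, that $a$ and $y_d$ have affine parameter expansions with $Q_a$ and $Q_{yd}$ terms, and that $\alpha$ is available online. Let $N=\dim Y_N$.

Each residual component is a linear combination of $M=\mathcal O(Q_aN+Q_{yd}+m)$ parameter-independent functionals, with coefficients known from the reduced solution. As in [5], one computes offline the Gram matrix of these functionals in $Y'$, together with $C_D$, $\|b_i\|_{Y'}$, and $\|\tilde b_i\|_0$. Given the reduced solution, all bounds then cost $\mathcal O(KM^2)$ operations, independently of $\dim Y$.

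## 3. Necessity of the Corrections

Let $\Omega=D=(0,1)$, and let $Y$ be a space of continuous piecewise linear functions with no boundary conditions. Let both $a$ and $(\cdot,\cdot)_Y$ be the $H^1$ inner product, so that $\alpha=1$. We take one control, with $b(v)=\int_0^1v\,dx$, so that $\|b\|_{Y'}=\|\tilde b\|_0=1$. We set $y_d=0$, $\sigma_1=0$, and $\sigma_2=\lambda=1$. Multiplying $J$ by a constant gives the same examples for any $\sigma_2>0$.

Let $Y_N\subset Y$ be any subspace of functions with mean zero. Since $b$ vanishes on $Y_N$, we have $y_N=p_N=0$, and $u_N$ is the projection of $u_d$ onto $\mathcal U_{\rm ad}$. Hence
$$R_{p,k}=0,\qquad R_y=\|u_N\|_{\mathcal U},\qquad \xi_N=u_N-u_d .$$
The truth state is constant in space and satisfies $y^k=q(y^{k-1}+\tau u^k)$, where $q=1/(1+\tau)$. With $c^k=q^{K-k+1}$, we obtain
$$j(u)=\tfrac12(c,u)_{\mathcal U}^2+\tfrac12\|u-u_d\|_{\mathcal U}^2,\qquad \rho:=\|c\|_{\mathcal U}^2=\frac{1-q^{2K}}{2+\tau}<\frac12 .$$

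### 3.1. The Componentwise Control Bound

Choose $u_b=c+1$ and
$$u_a^k=c^k,\quad u_d^k=c^k-1\quad(k<K),\qquad u_a^K=c^K-1,\quad u_d^K=c^K .$$
Then $u_N=c$, $R_y^2=\rho$, and $\xi_N=(1,\dots,1,0)$. The truth optimum is given by
$$e^k=0\quad(k<K),\qquad e^K=-\frac{\rho q}{1+\tau q^2}.$$
Indeed, this control is admissible and has $(c,u^*)_{\mathcal U}=\rho/(1+\tau q^2)>0$. The gradient $(c,u^*)_{\mathcal U}\,c+u^*-u_d$ therefore vanishes at $k=K$. It is positive for $k<K$, where the lower bound is active.

For $0\le\theta\le1$ we have $\Delta^k(\theta)=(\theta\rho/2)^{1/2}<1$. All indices $k<K$ thus lie in $I_1$, and $\zeta^K(\theta)=(\theta\rho/2)^{1/2}$. The inequality $\|e\|_{\mathcal U}\le\|\zeta(\theta)\|_{\mathcal U}/\lambda$ is then equivalent to
$$\theta\ge\frac{2\rho q^2}{(1+\tau q^2)^2}.$$
For $\tau=0.1$ and $K=30$, the right-hand side exceeds $0.66$, so the printed value $\theta=\frac12$ fails. As $\tau\to0$ and $K\tau\to\infty$, the right-hand side tends to $1$. Hence $\theta=1$ is the smallest value that is valid in general.

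The faulty step in [7] is the $L^2$ estimate of the adjoint error in its formula (2.28). That estimate gains a factor $1/\sqrt2$, which is not available for the terminal contribution.

### 3.2. The Constrained Cost Bound

Now choose $u_d=c$, $u_a=c-1$, and $u_b=c+1$. Then $u_N=c$, $\xi_N=0$, and $J_N=0$. Since also $R_p=0$, the right-hand side of [7, (2.43)] without the star is zero. However, $J^*>0$, because $j(u)=0$ would require both $u=c$ and $(c,u)_{\mathcal U}=0$.

## 4. Conclusions

For the backward Euler problem (P) and its Galerkin reduction, the control and cost certificates of [7] follow from the expansion (2.2) and the energy identity (1.1), subject to the two corrections shown to be necessary in Section 3. The argument also gives a two-sided cost bound that is quadratic in the residuals under any closed convex control constraint.

## Appendix A. Proofs

### A.1. Proof of Corollary 2.7

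We apply $(x+y)^2\le2x^2+2y^2$ three times. It gives $\Delta^y(t)\ge R_y+\beta t$ and $\kappa^2\le2s^2+\frac12\sigma_2^2$. Since $\Delta^y(t)^2\ge2R_y^2$, it then gives
$$\Delta^p(t)\ge(2R_p^2+2\kappa^2R_y^2)^{1/2}\ge R_p+\kappa R_y .$$
Therefore
$$\Delta^J(t)\ge R_yR_p+\tfrac\kappa2R_y^2+\tfrac12\beta R_p\,t .$$
For every $t\ge0$, this is at least the upper bound of Proposition 2.6. For $t=\Delta^u\ge\beta R_p/\lambda$, it is also at least the modulus of the lower bound. $\square$

### A.2. The Perturbation Theorem

Let $\tilde p\in Y^K$ solve $A(v,\tilde p)=d(y_d-Su_N,v)$ for all $v\in Y^K$, and put $\xi=\lambda(u_N-u_d)-\mathcal B^\top\tilde p$. Suppose that $\zeta\in\mathcal U$ satisfies $(\xi+\zeta,\psi-u_N)_{\mathcal U}\ge0$ for all $\psi\in\mathcal U_{\rm ad}$. The theorem states that $\|e\|_{\mathcal U}\le\|\zeta\|_{\mathcal U}/\lambda$.

By definition, $\ell=A(\cdot,\tilde p-p_N)$, so $\ell(Se)=(\xi_N-\xi,e)_{\mathcal U}$. Inequality (2.3) and the choice $\psi=u^*$ give $\lambda\|e\|_{\mathcal U}^2\le-(\xi,e)_{\mathcal U}\le(\zeta,e)_{\mathcal U}$, and the claim follows. $\square$

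## References

[1] B. Azmi, M. Kartmann, and S. Volkwein. Stabilization of parabolic time-varying PDEs using certified reduced-order receding horizon control. arXiv:2508.16801, 2025.

[2] R. Becker, H. Kapp, and R. Rannacher. Adaptive finite element methods for optimal control of partial differential equations: Basic concept. *SIAM J. Control Optim.*, 39:113–132, 2000.

[3] S. Dietze and M. A. Grepl. Reduced order model predictive control for parametrized parabolic partial differential equations. arXiv:2111.00597, 2021.

[4] A. Gaevskaya, R. H. W. Hoppe, and S. Repin. Functional approach to a posteriori error estimation for elliptic optimal control problems with distributed control. *J. Math. Sci.*, 144(6):4535–4547, 2007.

[5] M. A. Grepl and A. T. Patera. A posteriori error bounds for reduced-basis approximations of parametrized parabolic partial differential equations. *ESAIM: M2AN*, 39(1):157–181, 2005.

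[6] B. Haasdonk and M. Ohlberger. Reduced basis method for finite volume approximations of parametrized linear evolution equations. *ESAIM: M2AN*, 42(2):277–302, 2008.

[7] M. Kärcher and M. A. Grepl. A posteriori error estimation for reduced order solutions of parametrized parabolic optimal control problems. Version of October 1, 2013. Journal version: *ESAIM: M2AN*, 48(6):1615–1638, 2014.

[8] M. Kärcher, Z. Tokoutsi, M. A. Grepl, and K. Veroy. Certified reduced basis methods for parametrized elliptic optimal control problems with distributed controls. *J. Sci. Comput.*, 75:276–307, 2018.

[9] M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Certified model predictive control for switched evolution equations using model order reduction. arXiv:2412.12930, 2024.

[10] M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.

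[11] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization. arXiv:2006.09297, 2020.

[12] E. Qian, M. Grepl, K. Veroy, and K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM J. Sci. Comput.*, 39(5):S434–S460, 2017.

[13] F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Comput. Optim. Appl.*, 44:83–115, 2009.

[14] M. Wolfmayr. A note on functional a posteriori estimates for elliptic optimal control problems. arXiv:1506.00306, 2015.
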